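# Quantum lower and upper bounds for matrix scaling with limited QCRAM

Claude

*Autonomous unpublished manuscript*

## Abstract

In matrix scaling one looks for positive row and column factors that give a non-negative matrix prescribed marginals. The known quantum algorithms for this task take sublinear time, but they keep the scaling factors in a QCRAM, a classical memory that can be read in superposition at unit cost. We ask how much of the speedup is due to this memory. The answer depends on the density of the matrix.

We first consider sparse $n\times n$ matrices, given by row lists of total length $m=n^{1+\beta}$ with $0<\beta<1/11$. With a QCRAM of size $\widetilde O(n)$, they can be scaled to constant $\ell_1$-error in time $\widetilde O(\sqrt{mn})$. We show that with polylogarithmically many qubits and a QCRAM polynomially smaller than $n^{1-8\beta}$, one needs $\widetilde\Omega(m)$ gates, so no polynomial speedup remains. The bound is unconditional, and it allows unlimited classical memory and circuits of any length.

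For dense matrices, part of the speedup survives. Using polylogarithmically many qubits and no QCRAM, we find an $\varepsilon$-$\ell_1$-scaling of an entrywise-positive matrix in time $\widetilde O(n^{7/4}/\sqrt\varepsilon)$. A QCRAM of size $\widetilde O(\sqrt n)$ already suffices for the best previously known time bound, $\widetilde O(n^{3/2}/\varepsilon)$.

## 1 Introduction

Let $A\in[0,1]^{n\times n}$ have at most $m$ non-zero entries, with total sum $\|A\|_1\le1$, and let $r,c\in\mathbb R^n$ be positive probability vectors. For $x,y\in\mathbb R^n$ write $A(x,y)=(A_{ij}e^{x_i+y_j})_{i,j}$. The pair $(x,y)$ is an *$\varepsilon$-$\ell_1$-scaling* if the row sums and column sums of $A(x,y)$ are within $\ell_1$-distance $\varepsilon$ of $r$ and $c$, respectively. Finding such a pair is a basic task in statistics, numerical linear algebra and optimal transport.

We make the usual assumptions that a scaling exists for every $\varepsilon>0$ ($A$ is *asymptotically scalable*), and that all non-zero entries of $A,r,c$ are at least $1/\mathrm{poly}(n)$. Scalings then correspond to points of small gradient of the convex potential
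$$f(x,y)=\sum_{i,j}A_{ij}e^{x_i+y_j}-\langle r,x\rangle-\langle c,y\rangle .$$

Classically, Sinkhorn's algorithm takes time $\widetilde O(m/\varepsilon^2)$. Box-constrained Newton methods take time $\widetilde O(n^2)$ on entrywise-positive matrices [CMTV17], and flow algorithms reach high precision in time $m^{1+o(1)}$ [CKL+22].

Van Apeldoorn et al. [vAGL+21] showed that for small constant $\varepsilon$ the quantum complexity is $\widetilde\Theta(\sqrt{mn})$, while the classical one is $\widetilde\Theta(m)$. Gribling and Nieuwboer [GN22] ruled out a speedup at high precision. They also gave a quantum box-constrained Newton method, which scales entrywise-positive matrices in time $\widetilde O(n^{3/2}/\varepsilon^2)$. Faster quantum summation later reduced this to $\widetilde O(n^{3/2}/\varepsilon)$ [vAGN24].

All these quantum algorithms query $A(x,y)$ in superposition, and for that purpose they store the iterate $(x,y)$ in a QCRAM. This is a strong hardware assumption [JR23], and it is made even when $A$ is computed by a small circuit. The search and summation routines of [vAGN24] use no such memory themselves, but they still need access to $(x,y)$. Replacing each read by a lookup circuit with $\widetilde O(n)$ gates destroys the speedup. In this work we ask whether the QCRAM is necessary.

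We use the computational model of [vAGL+21]. A randomized classical computer with unlimited ordinary memory receives $r,c,\varepsilon$ and makes *calls* to a quantum device.

- A call consists of a circuit on at most $\mathrm{poly}(n)$ qubits, together with $M$ bits of QCRAM. The QCRAM may be rewritten between calls.
- The gates are one- and two-qubit gates from a fixed finite universal set, queries to $A$, and QCRAM reads. The last two kinds act on designated registers.
- The circuit is applied to the all-zero state. Its first $S$ qubits are measured and returned, and the others are discarded.

Time is the number of gates plus the number of classical steps. An *entry query* returns $A_{ij}$. Access to *row lists* means that the number of non-zero entries of each row is known, and that we can query the position of the $t$-th non-zero entry of row $i$.

### 1.1 Lower bounds

Our main result says that for sparse matrices, an algorithm with few qubits needs a large QCRAM to obtain any polynomial speedup.

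**Theorem 1.1** (Informal version of Theorem 2.7). *Fix $0<\beta<1/11$ and $\beta'<1-8\beta$. Consider matrices with $m=\Theta(n^{1+\beta})$ non-zero entries, given by entry queries and row lists. Every algorithm that finds $\frac1{2000}$-$\ell_1$-scalings using $\mathrm{polylog}(n)$ qubits and $n^{\beta'}$ bits of QCRAM applies $\widetilde\Omega(m)$ gates.*

Sinkhorn's algorithm matches this bound. With the same access to $A$ and $\widetilde O(n)$ bits of QCRAM, time $\widetilde O(\sqrt{mn})$ suffices (Theorem 1.2).

Quantum time–space tradeoffs such as [BKW24] charge for classical and quantum memory alike, so they do not apply here. Aaronson [Aar21] asked for tradeoffs that distinguish the kinds of memory, and recent work notes that the available techniques generally do not [HHL26, Col26]. The closest results we know are lower bounds with bounded QCRAM for generic group algorithms [HYY24] and for a black-box model of lattice sieving [CHK+24]. In our model the classical computer may encode its data into the gates and the QCRAM in any way it likes.

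In the hard instances, the targets single out a random set of columns. A scaling reveals which rows have an entry in one of these columns, and we call such an entry a *mark*. We fix a run of the algorithm, plant many new marks in the matrix afterwards, and show that the same run remains too likely on the modified matrix.

Long calls are few, so their outcomes can be guessed. For the short calls we plant the marks one at a time. A degree argument shows that these calls rarely notice when an entry moves to an *unmarked* column. A sampling argument shows that their reaction to a move has too short a description to depend on whether the new column is marked.

### 1.2 Upper bounds

For dense matrices, a speedup is possible without any QCRAM.

**Theorem 1.2.** *Let $1/n\le\varepsilon\le1$. Using $\mathrm{polylog}(n)$ qubits, one can find an $\varepsilon$-$\ell_1$-scaling with probability at least $2/3$ within the following bounds, up to polylogarithmic factors. In the last row, $\max(\sqrt n,n^2/m)\le a\le n$.*

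| Access to $A$ | QCRAM | Time, positive $A$ | Time, general $A$ |
|---|---|---|---|
| entries | none | $n^{7/4}/\varepsilon^{1/2}$ | $n^{7/4}/\varepsilon^{5/2}$ |
| entries | $\sqrt n$ | $n^{3/2}/\varepsilon$ | $n^{3/2}/\varepsilon^{3}$ |
| entries and row lists | $a$ | | $n\sqrt{m/a}/\varepsilon^{3}$ |

For positive matrices the first row is sublinear when $\varepsilon\gg n^{-1/2}$, which is the same range as for the QCRAM algorithm of [vAGN24]. For general matrices and small constant $\varepsilon$, the time in the second row is optimal [vAGL+21]. The third row and Theorem 1.1 show that for sparse matrices, a polynomial speedup first becomes possible at QCRAM size $n/(m/n)^{\Theta(1)}$.

The algorithm is a box-constrained Newton method, as in [CMTV17, GN22]. We replace the quantum subroutines of [GN22] by a single one, which samples entries of $A(x,y)$ according to their size, in the spirit of [AHK06]. One sample supplies both the gradient and the Hessian.

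To draw the sample, we cut the matrix into blocks and run Grover search over the rows of each block, scanning the columns sequentially. Looking up $x_i$ by a circuit then costs no more than the scan. The idea of hiding a sequential lookup behind an equally expensive step is used for collision finding in [CNS17].

### 1.3 Open problems

Our lower bound has three restrictions that we do not know how to remove:

1. The algorithm has no column lists, although [vAGL+21] provides them.
2. The column targets are non-uniform and are given classically.
3. No quantum state is kept from one call to the next.

We also do not know whether the exponent $7/4$ is optimal. Finally, with few qubits and no QCRAM, a polynomial speedup first appears somewhere between $m=n^{12/11}$ and $m=n^{7/4}$. It would be interesting to locate this point.

## 2 Lower bound for scaling sparse matrices

Throughout this section $n$ is sufficiently large, $L=S+2\ln n$, and $d$ is an integer such that
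$$d\ge L^2,\qquad (M+d^3)\,d^8L^{16}\le n,\qquad n\equiv1 \pmod{20d^2}.\tag{2.1}$$
We set
$$N=\frac{n-1}d,\qquad E=[n]\times[d],\qquad m=|E|=nd,\qquad p=\frac1{20d},\qquad\delta=\frac{10^{-6}}L .$$

We reduce from the following *covering problem*. The classical computer is given a set $Y\subseteq[N]$ of size $pN$. The circuits may use fixed query gates for a string $F\in[N]^E$, where each matrix entry of such a gate depends on at most one coordinate of $F$. The set of *marks* is $Z=\{u\in E:F_u\in Y\}$. The algorithm outputs a set $V\subseteq E$, and it *succeeds* if
$$|V|\le m/10,\qquad|Z\setminus V|\le0.3\,pm,\qquad|Z|\le1.1\,pm .$$

**Theorem 2.1.** *Let $Y$ and $F$ be independent and uniformly random. Every algorithm that applies at most $\delta m$ gates in total succeeds with probability less than $1/2$.*

Section 2.1 gives the reduction to matrix scaling. Section 2.2 sets up the planting argument, and Sections 2.3 and 2.4 prove its two main estimates. Section 2.5 finishes the proof.

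### 2.1 The scaling instances

Given $F$, we define an $n\times n$ matrix $A^F$ with columns indexed by $\{0\}\cup([d]\times[N])$. Row $i$ has the value $1/(n(d+1))$ in column $0$ and in the columns $(t,F_{i,t})$ for $t\in[d]$, and is zero elsewhere. Each entry query or row-list query depends on at most one coordinate of $F$. Note that $A^F$ does not depend on $Y$.

Call a column $(t,v)$ *heavy* if $v\in Y$, and *light* otherwise. The row targets are $1/n$. Heavy columns have target $0.9/N$, light columns have target $n^{-3}$, and column $0$ receives the remainder. The heavy targets sum to $0.045$.

**Lemma 2.2.** *With probability $1-o(1)$ over $F$, this instance is asymptotically scalable, and every $\frac1{2000}$-$\ell_1$-scaling of it yields a successful set $V$ without further queries.*

*Proof.* Call a mark *lonely* if it is the only one in its row. The number of lonely marks in a given heavy column is binomial, with mean $n(1-p)^{d-1}/N\ge0.95\,n/N$. Moreover, $n/N\ge d\ge\ln^2n$. By Chernoff's bound, the following hold with probability $1-o(1)$:

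- every heavy column has at least $0.92\,n/N$ lonely marks;
- every light column has a non-zero entry;
- $|Z|\le1.01\,pm=0.0505\,n$.

Spread the target of each heavy column evenly over its lonely marks, and put the target of each light column on one of its entries. Each row receives at most $0.9/(0.92n)+d/n^3\le1/n$, and we put the rest of its target in column $0$. The resulting matrix has the desired marginals and is supported inside the support of $A^F$. This is equivalent to asymptotic scalability [RS89].

Now let $W=A^F(x,y)$ be $\varepsilon$-$\ell_1$-scaled, with $\varepsilon=1/2000$. Let $I$ be the set of rows that contain a mark, and let $I'=\{i:W_{i0}<1/(2n)\}$. The set $I'$ can be computed from $(x,y)$ alone. We output $V=I'\times[d]$.

The light columns of $W$ have total mass at most $2\varepsilon$. In a row of $I'\setminus I$, the light mass and the error of the row sum add up to at least $1/(2n)$. Hence $|I'\setminus I|\le6\varepsilon n$, and so $|V|\le m/10$.

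The heavy mass is at least $0.045-\varepsilon$, and it lies in the rows of $I$. Apart from the error of its row sum, a row of $I\cap I'$ contributes at most $1/n$ to it, and a row of $I\setminus I'$ at most $1/(2n)$. Therefore
$$0.045-\varepsilon\le\frac{|I|+|I\cap I'|}{2n}+\varepsilon .$$
This gives $|I\cap I'|\ge0.0375\,n$, and so $|Z\setminus V|\le0.013\,n\le0.3\,pm$. ∎

### 2.2 Planting marks

Suppose, for a contradiction, that an algorithm with at most $T=\delta m$ gates succeeds with probability at least $1/2$. By averaging we may fix its classical coins. We may also assume that the gate bound holds for every sequence of outcomes, and that every call has at least one gate.

A *transcript* $\tau=(o_1,o_2,\dots)$ lists the outcomes of the calls. Together, $Y$ and $\tau$ determine all the calls and the output $V$. Let $q_t$ be the number of gates of call $t$, and let $\psi_t(G)$ be its final state when it is run with oracle $G\in[N]^E$. Writing $\Pi_o$ for the projection onto outcome $o$, put
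$$\pi_t(o|G)=\|\Pi_o\psi_t(G)\|^2,\qquad\pi(\tau|G)=\prod_t\pi_t(o_t|G).$$
We regard complex vectors as real vectors, so $\langle\cdot,\cdot\rangle$ is the real part of the usual inner product. A function of $G$ has *degree at most $q$* if it is a sum of functions that each depend on at most $q$ coordinates. Thus $\psi_t$ has degree at most $q_t$.

Set
$$h=\Big\lfloor\frac n{d^2L^4}\Big\rfloor,\qquad\Delta=\lceil d^3L^4\rceil .$$
By (2.1), $\delta h\to\infty$ as $n\to\infty$. A call is *short* if $q_t\le\Delta$, and *long* otherwise. We measure how differently the short calls behave on two oracles by
$$\Theta(F,G)=\|\Phi(F)-\Phi(G)\|^2,\qquad\text{where}\quad\Phi(G)=\tfrac12\bigoplus_{t\text{ short}}\psi_t(G).$$

For $0\le s\le h$, consider the following experiment. Draw $Y$ and $F$, and draw $\tau$ from $\pi(\cdot|F)$. Then draw a list $P$ of $s$ independent uniform pairs $(u,v)\in E\times Y$. Let $F^P$ be obtained from $F$ by making the assignments $F_u\leftarrow v$ in order. Success always refers to the original string $F$. Define
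$$\Lambda_s=\mathbb E\big[\mathbf 1_{\rm success}\;e^{-\Theta(F,F^P)}\big],$$
so that $\Lambda_0\ge1/2$. We will show that $\Lambda_s$ decreases slowly.

Let $\nu_s$ be the distribution of $(Y,F,\tau,P)$, reweighted by $\mathbf 1_{\rm success}\,e^{-\Theta(F,F^P)}/\Lambda_s$. Write $G^{u\to v}$ for $G$ with coordinate $u$ set to $v$, and put
$$D(u,v)=\Theta(F,F^P)-\Theta\big(F,(F^P)^{u\to v}\big),\qquad\phi(x)=\min(e^x,4).$$
With $u$ uniform in $E$, we have
$$\frac{\Lambda_{s+1}}{\Lambda_s}=\mathbb E_{\nu_s}\mathbb E_u\mathbb E_{v\in Y}\,e^{D(u,v)}\ \ge\ \mathbb E_{\nu_s}\mathbb E_u\mathbb E_{v\in Y}\,\phi(D(u,v)).\tag{2.2}$$

### 2.3 The effect of an unmarked value

We first bound the right-hand side of (2.2) with $v\notin Y$ in place of $v\in Y$.

We use a standard consequence of the Efron–Stein decomposition. Let $F$ be uniform on a product set, and let $F'$ be obtained from it by resampling coordinate $u$. If $g$ is vector-valued of degree at most $q$, then
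$$\sum_u\mathbb E\big[\|g(F)\|^2-\langle g(F),g(F')\rangle\big]\le q\;\mathbb E\|g(F)\|^2.\tag{2.3}$$
Indeed, if $g=\sum_Ug_U$ is the orthogonal decomposition over sets of coordinates, then the left-hand side equals $\sum_U|U|\,\mathbb E\|g_U\|^2$.

**Lemma 2.3.** *For $s<h$ we have $\mathbb E_{\nu_s}\mathbb E_u\mathbb E_{v\notin Y}\,\phi(D(u,v))\ge1-15\delta$.*

*Proof.* Condition on $Y$, $\tau$, $P$ and the set of marks $Z$. These determine success. Under $\nu_s$, the string $F$ then lies in the product set $\Omega=Y^Z\times([N]\setminus Y)^{E\setminus Z}$, with probability proportional to
$$w(F)=\pi(\tau|F)\,e^{-\Theta(F,F^P)} .$$
In the rest of the proof, expectations are over a uniform $F\in\Omega$ and its resampling $F'$ at $u$. Write $w=w(F)$ and $w'=w(F')$, and put
$$H=\Theta(F,F')+\Theta(F^P,F'^P),\qquad\beta_u=\mathbb E\big[w-\sqrt{ww'}\,e^{-H/2}\big].$$
Note that $\beta_u\ge\frac12\mathbb E(\sqrt w-\sqrt{w'})^2\ge0$.

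*Step 1: $\sum_u\beta_u\le\frac52T\,\mathbb E[w]$.* We write $w$ as a sum of squares of low average degree, using the power series of the Gaussian kernel. Let $\alpha(F)=\bigotimes_t\Pi_{o_t}\psi_t(F)$. It has degree at most $T$ and squared norm $\pi(\tau|F)$. For each short call let
$$\xi_t(F)=\tfrac12\big(\psi_t(F)+\psi_t(F^P),\ \psi_t(F),\ \psi_t(F^P)\big).$$
This function has degree at most $q_t$, and $\|\xi_t(F)\|^2=\frac32-\frac14\|\psi_t(F)-\psi_t(F^P)\|^2$. For a tuple $k=(k_t)$ of non-negative integers, define
$$\Psi_k(F)=\alpha(F)\otimes\bigotimes_{t\text{ short}}e^{-3/4}\,\frac{\xi_t(F)^{\otimes k_t}}{\sqrt{k_t!}} .$$
Summing the exponential series gives $\sum_k\|\Psi_k(F)\|^2=w$. It also gives
$$\sum_k\langle\Psi_k(F),\Psi_k(F')\rangle=\langle\alpha(F),\alpha(F')\rangle\prod_{t\text{ short}}e^{-3/2+\langle\xi_t(F),\xi_t(F')\rangle}\le\sqrt{ww'}\,e^{-H/2},$$
where we used Cauchy–Schwarz and $\sum_t\|\xi_t(F)-\xi_t(F')\|^2\ge H$.

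The degree of $\Psi_k$ is at most $T+\sum_tk_tq_t$. For fixed $F$, the weights $\|\Psi_k(F)\|^2/w$ make each $k_t$ a Poisson variable with mean $\|\xi_t(F)\|^2\le3/2$. The weighted average of these degree bounds is therefore at most $5T/2$. Applying (2.3) to each $\Psi_k$ and summing over $k$ proves the claim.

*Step 2: symmetrization.* Call $u$ *free* if it is neither in $Z$ nor a position of $P$. At least $m-1.1pm-h\ge(1-2\delta)m$ positions are free. For free $u$, the value $v=F'_u$ is uniform outside $Y$, and $(F^P)^{u\to v}=F'^P$.

Let $D=D(u,v)$, and let $D'$ be the same quantity with $F$ and $F'$ exchanged. Expanding the squares gives
$$D+D'=-2\big\langle\Phi(F)-\Phi(F'),\ \Phi(F^P)-\Phi(F'^P)\big\rangle\ge-H .$$
We claim that
$$\tfrac12\big(w\,\phi(D)+w'\phi(D')\big)\ge\sqrt{ww'}\,e^{-H/2}-2\big(\sqrt w-\sqrt{w'}\big)^2 .$$
If $D,D'\le\ln4$, this follows from the AM–GM inequality. If, say, $D>\ln4$, then the left-hand side is at least $2w$, and the claim follows from $4w-5\sqrt{ww'}+2w'\ge0$.

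The pair $(F,F')$ is exchangeable, so $\mathbb E[w\,\phi(D)]\ge\mathbb E[w]-5\beta_u$ for every free $u$. The other positions contribute non-negative terms. Averaging over $u$, dividing by $\mathbb E[w]$ and using Step 1 gives the lower bound $1-2\delta-\frac{25}2T/m\ge1-15\delta$. ∎

### 2.4 Comparing marked and unmarked values

Taken together, the short calls may well describe all of $Y$. We show that their reaction to a change at one position is approximated by a small sample of them, and that such a sample cannot describe $Y$. The sampling step is Maurey's empirical method [Pis81]. The use of Markov's polynomial inequality to bound influences follows [FHKL16].

**Lemma 2.4.** *If $s<h$ and $\Lambda_s\ge2^{-h-1}$, then*
$$\mathbb E_{\nu_s}\mathbb E_u\Big|\mathbb E_{v\in Y}\,\phi(D(u,v))-\mathbb E_{v\notin Y}\,\phi(D(u,v))\Big|\le27\delta .$$

*Proof.* Fix $Y,F,\tau,P$ and let $G=F^P$. Then $D(u,v)=\sum_{t\text{ short}}X_{t,u}(v)$, where
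$$X_{t,u}(v)=\tfrac12\big\langle\psi_t(F),\ \psi_t(G^{u\to v})-\psi_t(G)\big\rangle .$$
Put $b_{t,u}=\max_{v\in[N]}|X_{t,u}(v)|\le1$ and $B_u=\sum_{t\text{ short}}b_{t,u}\le T$.

*Step 1: $\mathbb E_uB_u\le2\Delta\delta$.* Fix $t$, and choose a maximizer $v_u$ for every $u$. Form $G'$ from $G$ by setting each coordinate $u$ with $X_{t,u}(v_u)>0$ to $v_u$, independently with probability $\theta$. The expectation of $\frac12\langle\psi_t(F),\psi_t(G')\rangle$ is a polynomial in $\theta$ of degree at most $q_t$, bounded in absolute value by $1/2$ on $[0,1]$.

The derivative of this polynomial at $0$ is the sum of the positive values $X_{t,u}(v_u)$. By Markov's polynomial inequality it is at most $q_t^2$. Treating the negative values in the same way gives $\sum_ub_{t,u}\le2q_t^2\le2\Delta q_t$. Summing over $t$ proves the claim.

*Step 2: sampling.* Fix $u$ with $B_u>0$. Draw $\Delta^2$ short calls $t_1,t_2,\dots$ independently, choosing $t$ with probability $b_{t,u}/B_u$. Let $\widehat B$ be $B_u$ rounded down to a multiple of $\delta$, and set
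$$\widehat D(v)=\frac{\widehat B}{\Delta^2}\sum_{j=1}^{\Delta^2}\frac{X_{t_j,u}(v)}{b_{t_j,u}} .$$
If $B_u=0$, set $\widehat D=0$. Each summand lies in $[-1,1]$ and has mean $D(u,v)/B_u$. Hence, for every $v\in[N]$,
$$\mathbb E\,|\widehat D(v)-D(u,v)|\le B_u/\Delta+\delta .$$
By Step 1, the right-hand side is at most $3\delta$ on average over $u$. The function $\phi$ is $4$-Lipschitz, so replacing $D$ by $\widehat D$ in both terms of the lemma costs at most $24\delta$.

*Step 3: counting.* Given $F$, the function $\widehat D\colon[N]\to\mathbb R$ is determined by $P$, $u$, $\widehat B$ and the sampled calls, including their QCRAM contents. It therefore belongs to a family $\mathcal D_F$ that does not depend on $Y$. By (2.1),
$$\ln|\mathcal D_F|=O\big(h\log n+\Delta^2(\Delta\log n+M)\big)=O\Big(\frac n{d^2L^3}\Big).$$

Call $(Y,F)$ *bad* if, for some $\widehat D\in\mathcal D_F$, the means of $\phi\circ\widehat D$ over $Y$ and over $[N]$ differ by more than $\delta$. Before reweighting, $Y$ is uniform and independent of $F$. Hoeffding's inequality for sampling without replacement then bounds the probability of a bad pair by $2|\mathcal D_F|e^{-\delta^2pN/8}$.

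Reweighting increases probabilities by a factor of at most $1/\Lambda_s\le2^{h+1}$. Since $\delta^2pN$ is of order $n/(d^2L^2)$, which dominates both $h$ and $\ln|\mathcal D_F|$, we get $\nu_s(\text{bad})\le\delta/4$ for large $n$.

Bad pairs thus contribute at most $\delta$. For the other pairs, the means of $\phi\circ\widehat D$ over $Y$ and over its complement differ by at most $\delta/(1-p)\le2\delta$. The total is $27\delta$. ∎

By (2.2), Lemmas 2.3 and 2.4, and induction on $s$, we have $\Lambda_{s+1}\ge(1-42\delta)\Lambda_s$ for all $s<h$. For large $n$ it follows that
$$\Lambda_h\ge e^{-\kappa},\qquad\text{where }\kappa=50\,\delta h.\tag{2.4}$$

### 2.5 Completing the lower bound

From now on $P$ has length $h$. Consider a simulator that knows $Y$ and has oracle $G$. It follows the algorithm, except that it guesses the outcome of each long call uniformly, and draws the outcome of each short call from
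$$\widetilde\pi_t(o|G)=(1-1/T)\,\pi_t(o|G)+2^{-S}/T .$$
Let $\sigma(\tau|G)$ be the resulting distribution on transcripts. There are at most $T/\Delta$ long calls, so
$$\pi(\tau|F)\le\rho\;2^{ST/\Delta}\,\sigma(\tau|F^P),\qquad\text{where}\quad\rho=\prod_{t\text{ short}}\frac{\pi_t(o_t|F)}{\widetilde\pi_t(o_t|F^P)}.\tag{2.5}$$
The next lemma shows that $\rho$ is rarely large when $\Theta$ is small.

**Lemma 2.5.** $\mathbb E\big[\rho^{1/L}e^{-72\,\Theta(F,F^P)}\big]\le e^{36}$.

*Proof.* Let $\lambda=1/L$. For $0\le x\le e^L$ we have
$$x^{1+\lambda}\le1+(1+\lambda)(x-1)+9(\sqrt x-1)^2 .$$
For $x\le4$, this follows from $x^\lambda\le1+\lambda(x-1)$ and $(x-1)^2\le9(\sqrt x-1)^2$. For $x\ge4$, it follows from $x^{1+\lambda}\le3x\le x+8(\sqrt x-1)^2$.

Fix $Y,F,P$. The transcript still has distribution $\pi(\cdot|F)$. For a short call, write $\pi=\pi_t(\cdot|F)$ and $\widetilde\pi=\widetilde\pi_t(\cdot|F^P)$. Then $\pi/\widetilde\pi\le2^ST\le e^L$, so
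$$\sum_o\pi(o)\Big(\frac{\pi(o)}{\widetilde\pi(o)}\Big)^{\lambda}\le1+9\,\big\|\sqrt\pi-\sqrt{\widetilde\pi}\big\|_2^2\le\exp\Big(18\,\|\psi_t(F)-\psi_t(F^P)\|^2+\frac{36}T\Big).$$
For the last inequality, compare both vectors with $\sqrt{\pi_t(\cdot|F^P)}$. Their squared distances to it are at most $\|\psi_t(F)-\psi_t(F^P)\|^2$ and $2/T$, respectively.

The right-hand side is determined by the earlier outcomes. Dividing each factor of $\rho^\lambda$ by it therefore gives a supermartingale. There are at most $T$ calls, and the lemma follows. ∎

On the other hand, the simulator cannot tell planted marks from original ones. It should therefore be unable to cover most of the original marks while missing most of the planted ones. Let $J$ be the number of pairs in $P$ whose position lies in $V$.

**Lemma 2.6.** *Fix $Y$ and $V$, and let $F$, $P$ and $G$ be independent and uniform. For every function $g\ge0$ on $[N]^E$,*
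$$\mathbb E\big[\mathbf 1_{\rm success}\,\mathbf 1_{J\le h/5}\;g(F^P)\big]\le(3/4)^h\,\mathbb E[g(G)].$$

*Proof.* For a list $P$ of length $s\le h$, let $\mu_s(G)=\mathbb E[\mathbf 1_{\rm success}\,16^{-J}\,\mathbf 1_{F^P=G}]$. Then $\mu_0\le N^{-m}$, and
$$\mu_{s+1}(G)=\frac1{m\cdot pN}\sum_{u:\,G_u\in Y}16^{-\mathbf 1[u\in V]}\sum_{v\in[N]}\mu_s(G^{u\to v}).$$
Since $h\le pm/30$, a string in the support of $\mu_{s+1}$ has at most $pm/3$ marks outside $V$ and at most $4pm/3$ marks inside $V$. Hence $\max\mu_{s+1}\le(\frac13+\frac1{12})\max\mu_s$, and so $\mu_h\le(5/12)^hN^{-m}$. To finish, use $\mathbf 1_{J\le h/5}\le16^{h/5-J}$ and $16^{1/5}\cdot\frac5{12}<\frac34$. ∎

*Proof of Theorem 2.1.* Write $\Theta=\Theta(F,F^P)$. We have the following three estimates.

- By (2.4), $\Pr[\text{success},\ \Theta\le2\kappa]\ge e^{-\kappa}-e^{-2\kappa}$.
- By Lemma 2.5, $\Pr[\Theta\le2\kappa,\ \rho>e^{146L\kappa}]\le e^{36-2\kappa}$.
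- The positions in $P$ are independent of the run, and success implies $|V|\le m/10$. By Hoeffding's inequality, $\Pr[\text{success},\ J>h/5]\le e^{-h/50}$.

So, with probability at least $e^{-\kappa}/2$, the algorithm succeeds, $J\le h/5$ and $\rho\le e^{146L\kappa}$.

We now bound the same probability from above. Use (2.5) to replace $\pi(\tau|F)$ by $\sigma(\tau|F^P)$, and apply Lemma 2.6 with $g=\sigma(\tau|\cdot)$ for each $Y$ and $\tau$. Since $\sum_\tau\sigma(\tau|G)=1$, we obtain
$$\tfrac12e^{-\kappa}\le e^{146L\kappa}\,2^{ST/\Delta}\,(3/4)^h .$$
However, $L\kappa=5\cdot10^{-5}h$ and $ST/\Delta\le10^{-6}m/\Delta\le h/100$. This gives $\frac12\le e^{0.02h}(3/4)^h$, which is false for large $n$. ∎

Combining Theorem 2.1 with Lemma 2.2 gives our lower bound.

**Theorem 2.7.** *Let $n$ be sufficiently large, let $L=S+2\ln n$, and assume (2.1). Consider an algorithm with $M$ bits of QCRAM whose calls each return $S$ bits. Suppose that, given entry queries and row lists, it finds a $\frac1{2000}$-$\ell_1$-scaling with probability at least $2/3$ for every asymptotically scalable instance with $d+1$ non-zero entries per row. Then it applies more than $10^{-6}\,nd/L$ gates in the worst case.*

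The theorem restricts only the number of qubits returned by a call, so it also covers circuits with a large workspace. Theorem 1.1 is the case $d=\Theta(n^\beta)$ and $S=\mathrm{polylog}(n)$.

## 3 A box-constrained Newton method with little or no QCRAM

In this section we prove Theorem 1.2. Section 3.1 contains the only quantum subroutine. Section 3.2 uses it to approximate the derivatives of $f$, and Section 3.3 analyzes the iteration.

All numbers are stored with $O(\log n)$ bits. Our error tolerances are additive and at least $1/\mathrm{poly}(n)$, so they absorb the rounding errors, which we leave out of the notation.

### 3.1 Listing selected entries

Suppose that each row and each column has a classically known *label* of $\mathrm{polylog}(n)$ bits. Suppose also that a circuit of size $\mathrm{polylog}(n)$ decides, from $i$, $j$, $A_{ij}$ and the two labels, whether the entry $(i,j)$ is *selected*. Zero entries are never selected.

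We use the following standard fact. If an unknown number $t$ out of $N\le\mathrm{poly}(n)$ items satisfy a predicate, then all of them can be found using $\widetilde O(\sqrt{N(t+1)})$ evaluations of the predicate and other operations. This needs $O(\log n)$ extra qubits and no QCRAM, and the error probability can be made any inverse polynomial in $n$. One estimates $t$ up to a constant factor and then repeats Grover search, as in coupon collecting [vAGN24, Cor. 2.8 and Prop. 3.7].

**Lemma 3.1.** *Suppose that at most $K$ entries are selected, where $n\le K\le n^2$. With $\mathrm{polylog}(n)$ qubits and error probability at most $n^{-5}$, they can be listed*

1. *in time $\widetilde O(n^{3/2}K^{1/4})$ without QCRAM;*
2. *in time $\widetilde O(n\sqrt K)$ with $\widetilde O(\sqrt n)$ bits of QCRAM;*
3. *given row lists, in time $\widetilde O(n^2/a+\sqrt{mnK/a})$ with $\widetilde O(a)$ bits of QCRAM, for $\sqrt n\le a\le n$.*

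*Proof.* For (1) and (2), cut the matrix into $O(K)$ blocks of side at most $b=\lceil n/\sqrt K\rceil$. Let $t_B$ be the number of selected entries in block $B$. Then $\sum_B\sqrt{t_B+1}=O(K)$.

(1) For a block $B=I\times J$, the following circuit tests whether a row $i\in I$, held in a quantum register, has a selected entry in $B$.

- For each $i'\in I$ in turn, add the label of $i'$ to a work register, controlled on $i=i'$.
- For each $j\in J$ in turn, write down $j$ and its label, query $A_{ij}$, and increment a counter if the entry is selected. Then undo the query and erase $j$ and its label.
- Record whether the counter is non-zero, and uncompute.

The labels are hard-wired, so the circuit has $\widetilde O(b)$ gates and $\mathrm{polylog}(n)$ qubits. We find all rows that pass the test in time $\widetilde O(b\sqrt{b(t_B+1)})$. We then read those rows of the block classically, using at most $b\min(b,t_B)\le b\sqrt{bt_B}$ queries. The total is $\widetilde O(b^{3/2}K)=\widetilde O(n^{3/2}K^{1/4})$.

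(2) Write the $2b=O(\sqrt n)$ labels of a block into the QCRAM and search its entries. This takes time $\widetilde O(b\sqrt{t_B+1})$, for a total of $\widetilde O(bK)$.

(3) Use blocks of side $a$, of which there are $O(n^2/a^2)=O(K)$. For a block $I\times J$, store its labels and the partial sums of the list lengths of the rows in $I$. Search the concatenation of these lists, of length $m_I$, for selected entries with column in $J$. Loading costs $\widetilde O(n^2/a)$ in total. The numbers $m_I$ sum to $O(mn/a)$ over all blocks, so by Cauchy–Schwarz the searches cost $\widetilde O(\sqrt{mnK/a})$. ∎

### 3.2 The gradient and the Hessian from one sample

Write $z=(x,y)$ and $W=A(x,y)$, and let $a_{ij}=(e_i,e_j)\in\mathbb R^{2n}$. Then
$$\nabla f(z)=\sum_{i,j}W_{ij}a_{ij}-(r,c),\qquad H:=\nabla^2f(z)=\sum_{i,j}W_{ij}a_{ij}a_{ij}^T .$$

Let $\mu$ be the smallest non-zero entry of $A$, and let $f^*=\inf f$. It is known that $f(0)-f^*\le\ln(1/\mu)$ [vAGL+21, App. A]. Subtracting $\ln2$ from every $x_i$ lowers $f$ by $\|W\|_1/2-\ln2$, so
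$$\|W\|_1\le2(f(z)-f^*)+2.\tag{3.1}$$

Fix a tolerance $\gamma>0$. Let $\ell=\lceil3\ln n\rceil$ and $\theta=\gamma/(C\ell)$, for a large absolute constant $C$. Let the numbers $U_{ij}$ be uniform in $[0,1)$ and $2\ell$-wise independent. We generate them by a random polynomial of degree less than $2\ell$ over a binary field of size $\mathrm{poly}(n)$.

Select the entry $(i,j)$ if $\theta U_{ij}<W_{ij}$. Set $\widetilde W_{ij}=\max(W_{ij},\theta)$ on selected entries, and $\widetilde W_{ij}=0$ elsewhere. Lemma 3.1 applies to this selection rule, with labels $x_i$ and $y_j$. Define
$$\widetilde H=\sum_{i,j}\widetilde W_{ij}a_{ij}a_{ij}^T,\qquad\zeta=\sum_{i,j}(\widetilde W_{ij}-W_{ij})\,a_{ij},\qquad G=H+\gamma I .$$

**Lemma 3.2.** *With probability $1-O(n^{-6})$, the number of selected entries is $O(\|W\|_1/\theta+\ell)$, and*
$$-\tfrac12G\preceq\widetilde H-H\preceq\tfrac12G,\qquad\zeta^TG^{-1}\zeta\le n\gamma .$$

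*Proof.* Let $X=\sum_eX_e$ be a sum of independent centered matrices of size at most $2n\times2n$. Suppose that $\|X_e\|\le b$, and that $\sum_e\mathbb EX_eX_e^T$ and $\sum_e\mathbb EX_e^TX_e$ have norm at most $\sigma^2$. The matrix Bernstein inequality [Tro12, Thm. 1.6] states that
$$\Pr[\|X\|\ge t]\le4n\exp\Big(-\frac{t^2/2}{\sigma^2+bt/3}\Big).$$
Integrating gives $(\mathbb E\operatorname{tr}(X^TX)^\ell)^{1/2\ell}=O(\sigma\sqrt\ell+b\ell)$. This moment is the same if the summands are only $2\ell$-wise independent. In that case too, Markov's inequality gives $\|X\|=O(\sigma\sqrt\ell+b\ell)$ with probability at least $1-e^{-2\ell}$.

Each $\widetilde W_{ij}-W_{ij}$ is centered, has absolute value at most $\theta$, and has variance at most $\theta W_{ij}$. Moreover, $\|G^{-1/2}a_{ij}\|^2\le2/\gamma$. We apply the bound to three sums.

- For the centered number of selected entries, take $b=1$ and $\sigma^2=\|W\|_1/\theta$.
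- For $G^{-1/2}(\widetilde H-H)G^{-1/2}$, take $b=\sigma^2=2\theta/\gamma$. The norm is $O(C^{-1/2})$.
- For $G^{-1/2}\zeta$, take $b=\theta\sqrt{2/\gamma}$ and $\sigma^2=\theta\operatorname{tr}(G^{-1}H)\le2n\theta$. The squared norm is $O(n\gamma/C)$.

Choosing $C$ large enough proves the lemma. ∎

Write $\|v\|_G^2=v^TGv$. For $\|v\|_\infty\le1$ we have $\|v\|_G^2\le4\|W\|_1+2n\gamma$. By Cauchy–Schwarz, the conclusion of the lemma therefore implies
$$\|\zeta\|_1^2\le n\gamma\,(4\|W\|_1+2n\gamma).\tag{3.2}$$

### 3.3 The scaling algorithm

As in [CMTV17, GN22], we work with a regularized potential $g(z)=f(z)+\lambda\sum_l\cosh z_l$, where $\lambda\ge0$. A step of $\ell_\infty$-norm at most $1$ changes each term of its Hessian by a factor of at most $e^2$. Hence, for $\|v\|_\infty\le1$,
$$\tfrac1{2e^2}\|v\|^2_{\nabla^2g(z)}\le g(z+v)-g(z)-\langle\nabla g(z),v\rangle\le\tfrac{e^2}2\|v\|^2_{\nabla^2g(z)}.\tag{3.3}$$
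Taking $\lambda=0$ and $v=-t\operatorname{sign}(\nabla f(z))$ with $0\le t\le1$ gives
$$f(z+v)-f(z)\le-t\,\|\nabla f(z)\|_1+15\,t^2\|W\|_1.\tag{3.4}$$

We also need the following classical result.

**Theorem 3.3** ([CMTV17, Thm. 5.11], rescaled). *There is a number $1\le k=O(\log n)$ with the following property. Let $Q(v)=\langle b,v\rangle+v^TMv$, where $M\in\mathbb R^{2n\times2n}$ is symmetric diagonally dominant, has non-positive off-diagonal entries, and has $K\ge n$ non-zero entries. In time $\widetilde O(K)$ one can find $v^+$ such that $\|v^+\|_\infty\le1$ and $Q(v^+)\le\frac12\min_{\|v\|_\infty\le1/k}Q(v)$.*

The algorithm starts at $z=0$. Each iteration does the following.

1. Draw $\widetilde W$ using Lemma 3.1, with fresh randomness.
2. Classically form $\widetilde b=\nabla g(z)+\zeta$ and $\widetilde G=\widetilde H+\lambda\operatorname{diag}(\cosh z)+\gamma I$. Both are explicit in terms of $\widetilde W$, $z$, $r$ and $c$.
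3. Apply Theorem 3.3 to $Q(v)=\langle\widetilde b,v\rangle+8\|v\|_{\widetilde G}^2$, and replace $z$ by $z+v^+$. The theorem applies after negating the $y$-coordinates.

**Lemma 3.4.** *If the conclusion of Lemma 3.2 holds, then for all $v$ with $\|v\|_\infty\le1/k$,*
$$g(z+v^+)-g(z)\le\tfrac1{768}\big(g(z+v)-g(z)\big)+9n\gamma .$$

*Proof.* Let $G'=\nabla^2g(z)+\gamma I\succeq G$. Lemma 3.2 gives $\frac12G'\preceq\widetilde G\preceq\frac32G'$, and
$$|\langle\zeta,v\rangle|\le\sqrt{n\gamma}\,\|v\|_{G'}\le\tfrac1{32}\|v\|_{G'}^2+8n\gamma .$$
For $\|v\|_\infty\le1$, the upper bound in (3.3) now gives
$$g(z+v)-g(z)\le\langle\widetilde b,v\rangle+4\|v\|^2_{G'}+8n\gamma\le Q(v)+8n\gamma .$$
The lower bound in (3.3), together with $1/(2e^2)\ge1/16$ and $\|v\|_2^2\le2n$, gives
$$g(z+v)-g(z)\ge\langle\widetilde b,v\rangle+\tfrac1{48}\|v\|^2_{\widetilde G}-9n\gamma=384\,Q(v/384)-9n\gamma .$$
Apply the first inequality to $v^+$, use $Q(v^+)\le\frac12Q(v/384)$, and then apply the second inequality to $v$. ∎

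*Proof of Theorem 1.2.* Let $\Gamma=\ln(1/\mu)+1$ and $\omega=2\Gamma+2$. In both cases below, all iterates satisfy $f(z)\le f^*+\Gamma$, so $\|W\|_1\le\omega$ by (3.1). There are $\widetilde O(n^2)$ iterations at most, so with high probability no subroutine fails.

*General matrices.* Take $\lambda=0$ and $n\gamma=10^{-8}\varepsilon^2/(k\omega)$. Stop as soon as $\|\widetilde b\|_1\le3\varepsilon/4$. By (3.2) we have $\|\zeta\|_1\le\varepsilon/4$, so at that point $z$ is an $\varepsilon$-$\ell_1$-scaling.

In every earlier iteration, $\|\nabla f(z)\|_1\ge\varepsilon/2$. Use (3.4) with $t=\varepsilon/(60k\omega)$, and then Lemma 3.4. This shows that the iteration lowers $f$ by at least $t\varepsilon/3072-9n\gamma=\widetilde\Omega(\varepsilon^2)$. Hence there are $\widetilde O(1/\varepsilon^2)$ iterations.

*Entrywise-positive matrices.* Here $f$ has a minimizer $z^*=(x^*,y^*)$, which is an exact scaling. Comparing two row sums gives $e^{x^*_i-x^*_{i'}}\le r_i/(\mu r_{i'})$, and the same holds for columns. Normalizing $x_1^*=0$ and using $\|A(z^*)\|_1=1$, we obtain an explicit bound $\|z^*\|_\infty\le B=O(\log n)$. Set
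$$\eta=\frac{\varepsilon^2}{1000},\quad\lambda=\frac{\eta e^{-B}}{2n},\quad R=B+\ln\frac{4n\Gamma}\eta,\quad\chi=1536\,kR,\quad 9n\gamma=\frac\eta\chi .$$
Then $g(z^*)\le f^*+\eta$ and $g(0)\le f^*+\Gamma$.

If $g(z)\le f^*+\Gamma$, then $\lambda\cosh z_l\le\Gamma$ for all $l$, so $\|z\|_\infty\le R$. We may then apply Lemma 3.4 with $v=(z^*-z)/(2kR)$. By convexity,
$$g(z+v^+)-g(z^*)-\eta\le\Big(1-\frac1\chi\Big)\big(g(z)-g(z^*)-\eta\big).$$
The bound $g\le f^*+\Gamma$ is therefore preserved. After $\lceil\chi\ln(\Gamma/\eta)\rceil=\widetilde O(1)$ iterations we have $f(z)\le g(z)\le f^*+3\eta$, and hence $\|W\|_1\le4$.

If $\|\nabla f(z)\|_1$ exceeded $\varepsilon$, then (3.4) with $t=\varepsilon/120$ would lower $f$ by at least $\varepsilon^2/240>3\eta$, which is impossible. So $z$ is an $\varepsilon$-$\ell_1$-scaling.

*Running time.* In both cases, each iteration selects $K=\widetilde O(n/\varepsilon^2)$ entries. The classical work is $\widetilde O(\min(K,m))$, which is dominated by the cost of listing. By Lemma 3.1, an iteration takes time $\widetilde O(n^{7/4}/\sqrt\varepsilon)$, $\widetilde O(n^{3/2}/\varepsilon)$ or $\widetilde O(n\sqrt{m/a}/\varepsilon)$, respectively. In the last case we used $a\ge n^2/m$. Multiplying by the number of iterations proves the theorem. ∎

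For kernel matrices, such as those of entropic optimal transport, the oracle for $A$ can be removed as well.

**Corollary 3.5.** *Let $p_1,\dots,p_n,q_1,\dots,q_n$ be given classically, with $\mathrm{polylog}(n)$ bits each. Suppose that $A_{ij}\ge1/\mathrm{poly}(n)$ is computed from $(p_i,q_j)$ by a given circuit of size $\mathrm{polylog}(n)$. For $1/n\le\varepsilon\le1$, an $\varepsilon$-$\ell_1$-scaling can be found in time $\widetilde O(n^{7/4}/\sqrt\varepsilon)$, using only one- and two-qubit gates on $\mathrm{polylog}(n)$ qubits.*

*Proof.* Append $p_i$ and $q_j$ to the labels in Lemma 3.1(1), and replace each query by the circuit. ∎
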